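# Sharp lower bounds for the multiobjective Frank-Wolfe method from almost every starting point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gonçalves, Gonçalves and Melo proved that the multiobjective Frank-Wolfe method with short steps converges linearly, or at the rates $\mathcal O(1/k^{q/(q-1)})$ and $\mathcal O(1/k^{q/(q-2)})$, under interiority or uniform convexity assumptions. For each of these rates we construct a problem in $\mathbb R^3$, with two smooth strongly convex objectives, on which no convergent run is faster. The only restrictions on the run are that the starting point avoids one line and that the stepsizes stay above a fixed fraction of the short step. This covers exact and Armijo line searches, as well as long steps chosen with full knowledge of the problem. The bounds also match the dependence on the problem parameters, up to constants depending on $q$ and on that fraction, for condition numbers at least $3$ and, in the interior case, for solutions close to the boundary. The two sublinear exponents remain lower bounds for open-loop stepsizes of order $1/k$. In the sublinear cases we also improve, to their exact order, the published short-step rates for the best Frank-Wolfe gap and, under strong convexity, for the iterates.

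**Keywords:** Frank-Wolfe method; multiobjective optimization; lower bound; line search; uniformly convex set.

## 1 Introduction

We consider the problem
$$\min_{x\in\mathcal X}F(x)=(F_1(x),\dots,F_m(x)),\tag{1}$$
where $\mathcal X$ is a compact convex subset of a Euclidean space, with diameter $D_{\mathcal X}$. We use two assumptions on $F$.

**(A1)** Each $F_j$ is continuously differentiable near $\mathcal X$, and is convex and $L$-smooth on $\mathcal X$.

**(A2)** Each $F_j$ is $\mu$-strongly convex on $\mathcal X$.

The multiobjective Frank-Wolfe (M-FW) method is due to Assunção, Ferreira and Prudente [1], who studied it with Armijo, short and open-loop stepsizes. Its progress towards a limit point $x^*$ is measured by
$$\hat h(x^k):=\min_j\,[F_j(x^k)-F_j(x^*)].$$
With short steps, this quantity is $\mathcal O(1/k)$ under (A1). Gonçalves, Gonçalves and Melo [6] extended the faster scalar rates of [5, 8, 11] to this setting. For short steps, and under (A1), they proved the following.

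(i) If (A2) holds and $B(x^*,2r)\subset\mathcal X$, then $\hat h(x^k)$ eventually contracts by the factor $1-\mu r^2/(LD_{\mathcal X}^2)$ at each iteration [6, Theorem 6].

(ii) If (A2) holds and $\mathcal X$ is $(\alpha,q)$-uniformly convex, then $\hat h(x^k)=\mathcal O\big((L^q/(\alpha^2\mu))^{1/(q-1)}k^{-q/(q-1)}\big)$ [6, Theorem 8].

(iii) Suppose that $\mathcal X$ is $(\alpha,q)$-uniformly convex and that $|\tilde\theta(x^k)|\ge c>0$ for all $k$, where $\tilde\theta(x):=\min_{\|u\|\le1}\max_j\langle\nabla F_j(x),u\rangle$. If $q=2$, then $\hat h(x^k)$ contracts by the factor $\max\{1/2,1-\alpha c/(8L)\}$. If $q>2$, then $\hat h(x^k)=\mathcal O\big((L^q/(\alpha c)^2)^{1/(q-2)}k^{-q/(q-2)}\big)$ [6, Theorem 9].

The lower bounds we know of concern $m=1$ and go back to the zigzag analysis of Canon and Cullum on polytopes [2]. On the Euclidean ball, Halbey et al. [9] found, for each horizon, a starting point from which the error is $\Omega(1/k^2)$. Halbey, Roux and Pokutta [10] obtained $\Omega(1/k^{q/(q-1)})$ on $\ell_q$-balls with $q\ge3$, by starting near an attracting slow curve. Pokutta later gave a starting point for the ball that works for all horizons, and slow trajectories on planar $\ell_q$-balls; see the account in [13, Sections 1 and 3]. So the exponent in (ii) is known to be sharp in the worst case.

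These results on curved sets use selected starting points, together with the short step or exact line search. The instance of [9] is solved from any point by two well-chosen steps [9, Proposition 2], and its slow trajectories are very sensitive to perturbations [9, 12]. The bounds of [7, 12, 13] cover larger classes of methods, but their dimension grows with the horizon. None of this rules out that, on every fixed problem, a random start or a better line search improves (i)–(iii).

The purpose of this paper is to rule that out as soon as $m=2$. For each of (i)–(iii) we give a three-dimensional problem on which the bound is matched along *every* convergent run that starts off one line and uses stepsizes at least $\epsilon$ times the short step. The stepsizes are otherwise arbitrary in $(0,1]$ and may even increase the objectives. Table 1 lists the results.

| Upper bound | Lower bound on $\hat h(x^k)$ as $k\to\infty$ | Parameter range | Result |
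|---|---|---|---|
| (i) | $\big(1-\frac{C^2\mu r^2}{\epsilon^2LD^2}-o(1)\big)^k$ | $\mu\le L/3$, $r\le\epsilon D/C$ | Theorem 1 |
| (ii) | $b_q\big(\frac{\epsilon^2L^q}{\alpha^2\mu}\big)^{\frac1{q-1}}k^{-\frac q{q-1}}$ | $\mu\le L/3$ | Theorem 2 |
| (iii), $q>2$ | $b_q\big(\frac{\epsilon^2L^q}{\alpha^2c^2}\big)^{\frac1{q-2}}k^{-\frac q{q-2}}$ | all | Theorem 3 |
| (iii), $q=2$ | $\big(1-\frac{C\alpha c}{\epsilon L}-o(1)\big)^k$ | $C\alpha c<\epsilon L$ | Theorem 3 |

*Table 1. Here $C$ is an absolute constant, $b_q>0$ depends only on $q$, and $D/2\le D_{\mathcal X}\le D$. The problem depends on $\epsilon$ only in the first row.*

The construction uses a property that no single gradient has. The gradient of a function on the plane is radial somewhere on each circle around the origin. In contrast, the combination of two gradients selected by the M-FW subproblem can be tilted to the same side everywhere. The search direction then always misses the axis through the solution, and a longer step only carries the iterate further from that axis. The position of the solution at the pole of a ball, and the scaling between the transverse and axial errors, are borrowed from [9, 10]. To our knowledge, the tilted pair of objectives and the resulting bounds are new.

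Section 2 collects auxiliary results and constructs the pair of objectives. Section 3 states the algorithm and studies it on two model problems. Section 4 proves the lower bounds, treats open-loop stepsizes, and finds the exact order of two other error measures from [6]. Section 5 gives examples that clarify the assumptions, and Section 6 concludes.

## 2 Preliminary material

We write $[u]_+:=\max\{u,0\}$. We identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, write its points as $x=(z,t)$, and use the Euclidean norm. The *axis* is the line $\{z=0\}$. The notation $u\lesssim v$ means that $u/v$ is bounded above independently of the iteration counters.

A set $\mathcal X$ is $(\alpha,q)$-uniformly convex if, for all $u,v\in\mathcal X$ and $\gamma\in[0,1]$, it contains the ball with center $u+\gamma(v-u)$ and radius $\gamma(1-\gamma)\frac\alpha2\|u-v\|^q$.

**Lemma 1.** *For $q\ge2$, the set $\mathcal X_q:=\{(z,t):|z|^q+|1-t|^q\le1\}$ is $(\alpha_q,q)$-uniformly convex, where $\alpha_q:=4/(q\,8^{q/2})$.*

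*Proof.* The set is a translate of the unit ball of the norm $\|(z,t)\|_q:=(|z|^q+|t|^q)^{1/q}$, and $\|u\|/\sqrt2\le\|u\|_q\le\|u\|$. For $u,v$ in this ball, Clarkson's inequality [4] states that $\|\frac{u+v}2\|_q^q+\|\frac{u-v}2\|_q^q\le1$. Hence $\|\frac{u+v}2\|_q\le1-\frac{\alpha_q}4\|u-v\|^q$. By convexity,
$$\|u+\gamma(v-u)\|_q\le1-\min\{\gamma,1-\gamma\}\tfrac{\alpha_q}2\|u-v\|^q,$$
and the triangle inequality finishes the proof. ∎

The next lemma turns one-step estimates into rates.

**Lemma 2.** *Let $B,\beta>0$ and $0<V_k\to0$. If $V_{k+1}\ge V_k-BV_k^{1+\beta}$ for all large $k$, then $\liminf_k k^{1/\beta}V_k\ge(\beta B)^{-1/\beta}$.*

*Proof.* For large $k$ we have $V_{k+1}^{-\beta}\le V_k^{-\beta}(1-BV_k^\beta)^{-\beta}=V_k^{-\beta}+\beta B+o(1)$. Now sum over $k$. ∎

We now define the two functions on which all our problems are built. They are perturbations of $|z|^2/2$ along logarithmic spirals. Let $\delta:=10^{-4}$ and
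$$a_1(\xi):=\tfrac12\sin2\xi+2\sin\xi,\qquad a_2(\xi):=\tfrac12\sin2\xi-2\sin\xi .$$
Set $f_j(0):=0$ and, for $z\ne0$,
$$f_j(z):=|z|^2\Big(\tfrac12+\delta\,a_j(\xi)\Big),\qquad \xi=\xi(z):=20\log|z|+\arg z.\tag{2}$$
This is well defined because $a_j$ is $2\pi$-periodic. Put $w_j:=2a_j(\xi)+(20+\mathrm i)\,a_j'(\xi)$.

**Lemma 3.** *(a) Each $f_j$ is $\frac45$-strongly convex and $\frac65$-smooth, with $\nabla f_j(0)=0$. For $z\ne0$ we have $\nabla f_j(z)=z(1+\delta w_j)$ and $|w_j|\le66$.*

*(b) Let $z\neq0$ and $\beta\ge0$. Let $g=z(1+\delta w)$ be a convex combination of $\nabla f_1(z)$ and $\nabla f_2(z)$ such that*
$$\langle g-\nabla f_j(z),\,g+\beta z\rangle\le0,\qquad j=1,2.\tag{3}$$
*Then $\operatorname{Im}w\le-1/2$.*

*Proof.* (a) The gradient formula follows from $\nabla\xi=(20+\mathrm i)z/|z|^2$. Since $|a_j|\le5/2$, $|a_j'|\le3$ and $|a_j''|\le4$, we have $|w_j|\le66$ and $|dw_j/d\xi|\le87$. In particular, $f_j$ is continuously differentiable at $0$, with $\nabla f_j(0)=0$. Away from $0$, the derivative of $z\mapsto zw_j$ has norm at most $66+87\cdot21<2000$. Hence $z\mapsto\nabla f_j(z)-z$ is $\frac15$-Lipschitz on $\mathbb C$, which gives both constants.

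(b) Write $w=\lambda_1w_1+\lambda_2w_2$ with $\lambda$ in the unit simplex. Inequality (3) is equivalent to $\langle w-w_j,1+\beta+\delta w\rangle\le0$. Therefore
$$(1+\beta)\operatorname{Re}(w-w_j)\le\delta\langle w_j-w,w\rangle\le\delta|w_j|^2/4<2 .$$
Since $\min\{a_1',a_2'\}=2\cos^2\xi-1-2|\cos\xi|\le-1$, we can choose $j$ with $a_j'\le-1$. Using $|a_1-a_2|\le4$, we get
$$2>\operatorname{Re}(w-w_j)=2(\lambda_1a_1+\lambda_2a_2-a_j)+20(\operatorname{Im}w-a_j')\ge-8+20(\operatorname{Im}w+1).$$
Thus $\operatorname{Im}w\le-1/2$. ∎

## 3 The M-FW algorithm and its basic properties on two model problems

We state the algorithm with an unspecified stepsize.

> **M-FW algorithm.** Given $x^0\in\mathcal X$, do the following for $k=0,1,\dots$
>
> 1. Find $p^k\in\operatorname{argmin}_{u\in\mathcal X}\max_j\langle\nabla F_j(x^k),u-x^k\rangle$. Let $\theta(x^k)\le0$ be the optimal value and let $d^k:=p^k-x^k$.
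> 2. Stop if $\theta(x^k)=0$.
> 3. Choose $\gamma_k\in(0,1]$ and set $x^{k+1}:=x^k+\gamma_kd^k$.

The method analyzed in [6] takes the *short step*
$$\bar\gamma_k:=\min\Big\{1,\frac{|\theta(x^k)|}{L\|d^k\|^2}\Big\}.$$
We only require, for a given $\epsilon\in(0,1]$:

**(A3)** $\gamma_k\ge\epsilon\bar\gamma_k$ for all $k$.

**Remark 1.** (i) Suppose that a rule guarantees
$$F_j(x^{k+1})\le F_j(x^k)-\epsilon\bar\gamma_k|\theta(x^k)|\quad\text{for all }j.\tag{4}$$
Then it satisfies (A3). Indeed, for an index $j$ attaining the maximum in step 1, convexity gives $F_j(x^{k+1})\ge F_j(x^k)-\gamma_k|\theta(x^k)|$. The short step satisfies (4) with $\epsilon=1/2$ [6, Lemma 2]. So does the exact line search, which minimizes $\max_j[F_j(x^k+\gamma d^k)-F_j(x^k)]$, and so does the rule of [3], which minimizes a tighter upper model than the short step does.

(ii) The Armijo test with parameter $\zeta\in(0,1)$ accepts every $\gamma\le\min\{1,2(1-\zeta)|\theta(x^k)|/(L\|d^k\|^2)\}$. Hence backtracking from $1$ with reduction factors at least $\beta$ satisfies (A3) with $\epsilon=\min\{1,2\beta(1-\zeta)\}$. The same holds for nonmonotone variants, whose test is weaker.

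We use two families of problems with $m=2$.

**Problem $\mathrm P(q,\mu,c)$**, for $q\ge2$, $0<\mu\le1/2$ and $c\ge0$, is given by
$$\mathcal X=\mathcal X_q,\qquad F_j(z,t)=f_j(z)+ct+\tfrac\mu2t^2 .$$
For this problem we set $t^*:=0$.

**Problem $\mathrm Q(\mu,t^*,H)$**, for $H\ge2$, $0<\mu\le2/H^2$ and $0<t^*<1$, is given by
$$\mathcal X=\big\{|z|^2+[1-t]_+^2+H^{-2}[t-1]_+^2\le1\big\},\qquad F_j(z,t)=f_j(z)+\tfrac\mu2[t-t^*]_+^2+H^{-2}[t^*-t]_+^2 .$$
For this problem we set $q:=2$ and $c:=0$. It is needed only for Theorem 1.

Both families satisfy (A1) with $L=6/5$, and (A2). The point $x^*=(0,t^*)$ minimizes both objectives over $\mathcal X$, with $F(x^*)=0$, and it is the only weak Pareto point. We measure $\hat h$ from this point, so $\hat h=\min\{F_1,F_2\}$.

For $x=(z,t)\in\mathcal X$ we use the notation
$$R:=|z|,\qquad y:=t-t^*,\qquad n:=\begin{cases}c+\mu y,&y\ge0,\\ 2y/H,&y<0,\end{cases}\qquad S:=\sqrt{R^2+n^2}.$$
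The function $n$ is increasing and $1$-Lipschitz in $t$. The partial derivative $\partial_tF_j$ equals $n$ if $y\ge0$, and $n/H$ if $y<0$. Off the axis, $n$ and $y$ have the same sign, and in problem P both are positive. By Lemma 3(a),
$$\hat h(x)\ge\tfrac25R^2+cy+\tfrac\mu2y^2\ge\tfrac\mu2\|x-x^*\|^2.\tag{5}$$

When we study one iteration we drop the index $k$, and a superscript $+$ refers to $x^+=x+\gamma d$. Let $\sigma:=\delta/6$. Part (c) of the next lemma is the only place where the second objective is used.

**Lemma 4.** *In problem P or Q, let $x\in\mathcal X$ lie off the axis. Then $\theta(x)<0$. Every solution of the subproblem in step 1 has the form $p=(-\phi\,g/|g|,\ s)$, where $g$ is a convex combination of $\nabla f_1(z)$ and $\nabla f_2(z)$, and*
$$\phi^{q-1}=\frac{|g|}N,\qquad N:=\big(|g|^{\frac q{q-1}}+|n|^{\frac q{q-1}}\big)^{\frac{q-1}q}.$$
*Moreover, the following hold.*

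*(a) We have $|g-z|\le R/100$, $0<\phi\le1$ and $R/(2S)\le\phi^{q-1}\le2R/S$.*

*(b) If $y>0$, then $\phi^q/q\le s\le\phi^q$ and $|\theta(x)|\ge nt$. If $y\le0$, then $s=1+2|y|/N\le1+H$.*

*(c) For every $\gamma\in[0,1]$ we have $R^+\ge\sigma[(1-\gamma)R+\gamma\phi]$.*

*Proof.* By convexity, $\theta(x)\le-\hat h(x)<0$. By the minimax theorem there is $\lambda$ in the unit simplex such that $p$ minimizes $\langle\sum_j\lambda_j\nabla F_j(x),\cdot\rangle$ over $\mathcal X$ and $\sum_j\lambda_j\langle\nabla F_j(x),d\rangle=\max_j\langle\nabla F_j(x),d\rangle$. Let $g:=\sum_j\lambda_j\nabla f_j(z)=z(1+\delta w)$. Lemma 3(a) gives $|g-z|\le R/100$.

If $y\ge0$, the equality case of Hölder's inequality gives the stated form of $p$, with $s=1-(1-\phi^q)^{1/q}\in[\phi^q/q,\phi^q]$. If $y\le0$, we are in problem Q and $p$ lies in the half-ellipsoid $\mathcal X\cap\{t\ge1\}$. The same argument then gives $s=1+H|n|/N=1+2|y|/N$.

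Part (a) follows from $0.99\,S\le N\le1.01\sqrt2\,S$. If $y>0$, testing the subproblem with $0\in\mathcal X$ gives $\theta(x)\le-nt$, because $\langle\nabla f_j(z),z\rangle\ge0$. This completes (b).

For (c), note that the $z$-component of $d$ is $-(g+\beta z)/\beta$, where $\beta:=|g|/\phi$. The two gradients have the same $t$-component, so the second property of $\lambda$ yields (3). By Lemma 3(b), the sine of the angle between $z$ and $g$ is
$$\frac{\delta|\operatorname{Im}w|}{|1+\delta w|}\ge\frac\delta3=2\sigma.$$
Now $z^+=(1-\gamma)z-\gamma\phi\,g/|g|$. Projecting this vector on the normals to $g$ and to $z$ gives $R^+\ge2\sigma\max\{(1-\gamma)R,\gamma\phi\}$, which implies (c). ∎

In particular, a run that starts off the axis stays off the axis and never stops, whatever the stepsizes.

Fix $\epsilon\in(0,1]$ and define the constants
$$M:=\frac{32}\sigma,\quad \kappa:=\frac1{10q},\quad \eta:=\frac{\epsilon}{20M^3},\quad \tau:=(\sigma\kappa)^q\eta,\quad K:=4q+\frac1{\kappa\sigma^2\eta^{2/q}}.\tag{6}$$
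Then $K\epsilon^{2/q}$ is bounded by a constant depending only on $q$. When $q=2$, the ratio $\tau/\epsilon$ is an absolute constant and $K\tau=8\tau+\kappa\le1/10$.

Let $\ell:=(\eta t)^{1/q}$. We call an iterate off the axis

- *small* if $R\le\phi$, $t\le\tau$ and $|n|\,t^{1-2/q}\le\tau$;
- *aligned* if $y>0$ and $\phi<\ell$.

At an aligned iterate the direction points almost at the bottom of $\mathcal X$, so a long step could make fast progress. Small iterates satisfy $t\le\ell\le\sigma/20$. We will also use the implication
$$y>0\ \text{ and }\ \phi^{q-1}\le\tfrac14\quad\Longrightarrow\quad S\le2n\ \text{ and }\ R\le4n\phi^{q-1}.\tag{7}$$
It holds because Lemma 4(a) gives $R\le2S\phi^{q-1}\le S/2$, while $S\le R+n$.

The following lemma shows that the aligned region repels the iterates.

**Lemma 5.** *Suppose that $x$ and $x^+$ are small, $y>0$ and $\gamma\ge\epsilon\bar\gamma$. If $x^+$ is aligned, then $x$ is aligned, $R^+\ge8R$ and $n^+\le n$.*

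*Proof.* By (7), Lemma 4 and the inequality $R\le\phi$,
$$R^+\le4n^+(\ell^+)^{q-1},\qquad R^+\ge\sigma\gamma\phi,\qquad R^+\ge\sigma R\ge\tfrac\sigma2\,n\phi^{q-1}.\tag{8}$$

We first compare $n^+$ and $t^+$ with $n$ and $t$. By Lemma 4(b) and (8),
$$t^+-t\le\gamma\phi^q\le R^+/\sigma\le n^+/2.$$
Since $n$ is increasing and $1$-Lipschitz, this gives $n^+\le2n$. Multiplying the two lower bounds in (8), we obtain
$$\tfrac{\sigma^2}2\,n\gamma\phi^q\le16(n^+)^2(t^+)^{2-2/q}\le32\,\tau\,n\,t^+ .$$
Hence $t^+-t\le64\tau t^+/\sigma^2\le t^+/2$, that is, $t^+\le2t$. Therefore $R^+\le16n\ell^{q-1}$, and (8) yields
$$\phi\le M\ell,\qquad \gamma\phi\le\tfrac M2\,n\ell^{q-1}.\tag{9}$$

Next we bound the stepsize from below. We have $\|d\|\le\phi+R+\max\{s,t\}\le3M\ell$ and $|\theta(x)|\ge nt=n\ell^q/\eta$. Thus
$$\frac{\epsilon|\theta(x)|}{L\|d\|^2}\ge\frac{\epsilon\,n\ell^{q-2}}{20M^2\eta}=Mn\ell^{q-2}.$$
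Since also $Mn\ell^{q-2}\le M\tau\le\epsilon$, we conclude that $\gamma\ge Mn\ell^{q-2}$.

Now (9) gives $\phi\le\ell/2$, so $x$ is aligned. By (7) and (8),
$$R\le4n\ell^{q-2}\phi\le\frac{4\gamma\phi}M\le\frac{4R^+}{\sigma M}=\frac{R^+}8 .$$
Finally, $s\le\phi^q<t$ implies $t^+\le t$, and so $n^+\le n$. ∎

At an iterate that is not aligned, a long step can still reduce $t$ substantially, but only by moving far from the axis. The potential
$$V:=y+\kappa\,(S-n)$$
accounts for this displacement. It is continuous, vanishes at $x^*$, and satisfies
$$y\le V\le2\|x-x^*\|,\qquad cV\le\hat h(x).\tag{10}$$
The first two inequalities follow from $0\le S-n\le R+2|y|$. For $c>0$, the last one follows from $S-n\le R^2/(2c)$ and (5).

**Lemma 6.** *If $x$ is small and not aligned, then for every $\gamma\in[0,1]$,*
$$V^+\ge V-K\,[n]_+\,t^{2-2/q}.\tag{11}$$

*Proof.* Suppose first that $s\ge2t$, which includes the case $y\le0$. Then
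$$\Delta:=t^+-t\ge\gamma s/2\ge\gamma\phi^q/(2q),\qquad 0\le n^+-n\le\Delta,\qquad |z^+-z|\le2\gamma\phi.$$
The gradient inequality for the Euclidean norm at $(z,n)$, together with Lemma 4(a), gives
$$(S^+-n^+)-(S-n)\ge-\frac RS\,|z^+-z|-2\Delta\ge-4\gamma\phi^q-2\Delta\ge-(8q+2)\Delta .$$
Since $\kappa(8q+2)\le1$, we get $V^+\ge V$.

Suppose now that $s<2t$. Then $y>0$ and $\eta t\le\phi^q<2qt$. In particular $\phi\le1/4$, so (7) gives
$$S-n\le\frac{R^2}{2n}\le8n\phi^{2q-2}\le32q^2\,n\,t^{2-2/q}.$$
Hence $V\le y+4q\,n\,t^{2-2/q}$, and it remains to prove that
$$V^+\ge y-\frac{n\,t^{2-2/q}}{\kappa\sigma^2\eta^{2/q}}.\tag{12}$$

This is clear if $t^+\ge t$, because $V^+\ge y^+$. Otherwise $n^+\le n$. By the choice of $\tau$,
$$b:=\frac t{\kappa\sigma\phi}\le\frac{t^{1-1/q}}{\kappa\sigma\eta^{1/q}}\le1 .$$
The Cauchy–Schwarz inequality gives $S^+\ge bR^++\sqrt{1-b^2}\,n^+$, and therefore $S^+-n^+\ge bR^+-b^2n$. By Lemma 4(c) we have $\kappa bR^+\ge\gamma t$, while $y^+\ge y-\gamma t$. Thus $V^+\ge y-\kappa b^2n$, which implies (12). ∎

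We call a run of the M-FW algorithm **$\epsilon$-admissible** if $x^0$ lies off the axis, (A3) holds, and $x^k\to x^*$. By (5), the last condition only excludes runs with $\hat h(x^k)\not\to0$. It is automatic for rules satisfying (4), since these force $\hat h(x^k)\le|\theta(x^k)|\to0$.

**Lemma 7.** *Consider an $\epsilon$-admissible run on problem P or Q. Assume that $t^*<\tau$, and that $c<\tau$ if $q=2$. Then, for all large $k$, we have $V_k>0$ and (11) holds at iteration $k$. In problem Q, moreover, $V_{k+1}\ge(1-\mu/10)V_k$ for all large $k$.*

*Proof.* The quantities $|n_k|t_k^{1-2/q}$ and $S_k\phi_k^{q-2}$ tend to $0$ if $c=0$. They also tend to $0$ if $c>0$ and $q>2$, because then $t_k\to0$ and $\phi_k\to0$. In the remaining case both tend to $c<\tau$. Since $R\le2S\phi^{q-2}\cdot\phi$ and $t_k\to t^*<\tau$, we may discard finitely many iterates and assume that all are small.

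*Problem P.* Here $V_k\ge y_k>0$ for all $k$. If infinitely many iterates were aligned, Lemma 5 would show that all of them are, with $R_{k+1}\ge8R_k>0$. This is impossible on a bounded set. Hence Lemma 6 applies for all large $k$.

*Problem Q.* Now $y_k$ can change sign. We may assume that $N_k\le1/10$ and $t^*/2\le t_k\le2t^*$ for all $k$. Let $\omega:=R/|n|\in(0,\infty]$. Lemma 4(a) gives $\phi\ge\frac13\min\{1,\omega\}$. By (7), aligned iterates satisfy
$$\omega\le4\phi<4\ell\le4\sqrt{\eta\tau}<\sigma/6.\tag{13}$$

We record three facts about a single iteration.

(α) If $y>0\ge y^+$, then $|n^+|\le|y^+|\le\gamma\tau$. So $\omega^+\ge\sigma\phi/\tau$ by Lemma 4(c).

(β) If $y\le0<y^+$, then $n^+\le\mu\gamma(1+H)\le2\gamma$. So $\omega^+\ge\sigma\phi/2$ by Lemma 4(c).

(γ) If $y\le0$ and $y^+\le0$, then $\omega^+\ge\omega$ and $|y^+|/(R^+)^{3/2}\le|y|/R^{3/2}$.

To prove (γ), note that $s-t>2|y|/N$, which forces $y<0$. Also $\phi+R\le(1.01+N)R/N\le4R/(3N)$. With $u:=4\gamma/(3N)$ we get
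$$0\le|y^+|\le(1-\tfrac32u)|y|,\qquad R^+\ge(1-u)R.$$
Thus $u\le2/3$, and both claims follow from $1-\frac32u\le(1-u)^{3/2}\le1-u$.

We show next that $y_k>0$ infinitely often. Otherwise (γ) gives $|y_k|\lesssim R_k^{3/2}$, so $V_k\ge\kappa R_k-|y_k|>0$ for large $k$. Moreover, $V_k$ is eventually nondecreasing by Lemma 6. This contradicts $V_k\to0$.

Let $k<l$ be consecutive elements of $\{i:y_i>0\}$, and suppose that $x^l$ is aligned. We claim that $x^k$ is aligned and $\omega_l\ge8\omega_k$. If $l=k+1$, this is Lemma 5. Otherwise (α), (β) and (γ) give
$$\omega_l\ge\tfrac\sigma2\phi_{l-1}\ge\tfrac\sigma6\min\{1,\omega_{k+1}\}\ge\tfrac\sigma6\min\{1,\sigma\phi_k/\tau\}.$$
By (13) the last minimum is not $1$, so $\omega_l\ge\sigma^2\phi_k/(6\tau)\ge32\phi_k$. Hence $\phi_k<\ell_l/8<\ell_k$. So $x^k$ is aligned and $\omega_k\le4\phi_k\le\omega_l/8$, as claimed.

If infinitely many iterates were aligned, the claim would make $\omega$ unbounded along them, contrary to (13). So (11) holds from some iteration on. Choose a later $k$ with $y_k>0$; then $V_k>0$. Whenever $V>0$ we have $[n]_+\le\mu V$, and (11) gives
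$$V^+\ge(1-K\tau\mu)V\ge(1-\mu/10)V>0.$$
Induction completes the proof. ∎

## 4 Lower bounds for the M-FW algorithm

General parameter values are reached by scaling. Replace $\mathcal X$ by $\rho\mathcal X$ and $F$ by $\nu F(\cdot/\rho)$, where $\nu,\rho>0$. This maps runs to runs and preserves both the axis and $\bar\gamma_k$. It changes the parameters as follows:
$$(\hat h,\ L,\ \mu,\ \alpha,\ c)\ \mapsto\ (\nu\hat h,\ \nu\rho^{-2}L,\ \nu\rho^{-2}\mu,\ \rho^{1-q}\alpha,\ \nu\rho^{-1}c).$$
The bounds in Theorems 1–3 are invariant under this change. In their proofs we may therefore take $L=6/5$ and fix one of $D$ and $\alpha$.

In each theorem the problem has two objectives, lives in $\mathbb R^3$, and has a unique weak Pareto point $x^*$. We begin with interior solutions.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\epsilon\in(0,1]$, $0<\mu\le L/3$, $D>0$ and $0<r\le\epsilon D/C$. Then there is a problem satisfying (A1) and (A2), with $D/2\le D_{\mathcal X}\le D$ and $B(x^*,2r)\subset\mathcal X$, on which every $\epsilon$-admissible run satisfies*
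$$\liminf_{k\to\infty}\hat h(x^k)^{1/k}\ge1-\frac{C^2\mu r^2}{\epsilon^2LD^2}.$$

*Proof.* Take $L=6/5$ and $D=4$. Let $\tau$ be given by (6) with $q=2$, and set
$$C:=\frac{16\epsilon}\tau,\qquad T:=\frac{4r}\tau=\frac{Cr}{\epsilon D}\le1.$$
We start from $\mathrm Q(\mu T^2,\tau/2,2/T)$ and apply the change of variables $(z,t)\mapsto(z,Tt)$. The objectives become
$$f_j(z)+\tfrac\mu2[t-2r]_+^2+\tfrac14[2r-t]_+^2,$$
so (A1) and (A2) hold.

The new feasible set contains a unit disc and lies in $\{|z|\le1,\ 0\le t\le3\}$. Hence its diameter is between $2$ and $4$. The original set contains the ball of radius $\tau/2$ around its solution, so the new one contains the ball of radius $T\tau/2=2r$ around $x^*$.

The change of variables maps M-FW directions to M-FW directions, preserves $\theta$ and $\hat h$, and does not increase $\|d^k\|$. So it does not decrease $\bar\gamma_k$, and each $\epsilon$-admissible run on the new problem comes from an $\epsilon$-admissible run on Q. For the latter, (5), (10) and Lemma 7 give
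$$\hat h(x^k)\gtrsim V_k^2\gtrsim(1-\mu T^2/10)^{2k}$$
for large $k$. It remains to note that $(1-\mu T^2/10)^2\ge1-\mu T^2/L$. ∎

We turn to uniformly convex sets. Here one problem serves for all values of $\epsilon$, and for $q=2$ its feasible set is a Euclidean ball.

**Theorem 2.** *For each $q\ge2$ there is $b_q>0$ with the following property. Let $\alpha>0$ and $0<\mu\le L/3$. Then there is a problem satisfying (A1) and (A2), with an $(\alpha,q)$-uniformly convex feasible set, on which every $\epsilon$-admissible run, for every $\epsilon\in(0,1]$, satisfies*
$$\liminf_{k\to\infty}k^{\frac q{q-1}}\hat h(x^k)\ \ge\ \liminf_{k\to\infty}k^{\frac q{q-1}}\,\frac\mu2\|x^k-x^*\|^2\ \ge\ b_q\Big(\frac{\epsilon^2L^q}{\alpha^2\mu}\Big)^{\frac1{q-1}}.$$

*Proof.* Take $L=6/5$ and $\alpha=\alpha_q$, and consider $\mathrm P(q,\mu,0)$. The first inequality is (5). Since $n=\mu t$ and $t\le V$, Lemma 7 gives
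$$V_{k+1}\ge V_k-K\mu V_k^{3-2/q}$$
for large $k$. By (10) and Lemma 2 with $\beta=2-2/q$,
$$\liminf_{k\to\infty}k^{\frac q{q-1}}\,\frac\mu2\|x^k-x^*\|^2\ge\frac\mu8(2K\mu)^{-\frac q{q-1}}.$$
The result follows because $K\epsilon^{2/q}$ is bounded in terms of $q$ alone. ∎

The next theorem treats case (iii). It also shows that adding (A2) to the assumptions of that case does not improve the rate.

**Theorem 3.** *Let $q\ge2$ and $L,\alpha,c>0$. There is a problem satisfying (A1), and (A2) with $\mu=L/3$, that has an $(\alpha,q)$-uniformly convex feasible set and $\min_{\mathcal X}|\tilde\theta|=c$. On this problem every $\epsilon$-admissible run, for every $\epsilon\in(0,1]$, satisfies*
$$\liminf_{k\to\infty}k^{\frac q{q-2}}\hat h(x^k)\ge b_q\Big(\frac{\epsilon^2L^q}{\alpha^2c^2}\Big)^{\frac1{q-2}}\quad\text{if }q>2,\qquad \liminf_{k\to\infty}\hat h(x^k)^{1/k}\ge1-\frac{C\alpha c}{\epsilon L}\quad\text{if }q=2 .$$
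*Here $b_q>0$ depends only on $q$, and $C$ is an absolute constant.*

*Proof.* Take $L=6/5$ and $\alpha=\alpha_q$, and consider $\mathrm P(q,2/5,c)$. The unit vector $(0,-1)$ shows that $|\tilde\theta(x)|\ge n\ge c$. Equality holds at $x^*$, where both gradients equal $(0,c)$.

Suppose that $q>2$, or that $q=2$ and $c<\tau$. Since $n_k\to c$, Lemma 7 gives
$$V_{k+1}\ge V_k-2KcV_k^{2-2/q}$$
for large $k$. Recall from (10) that $\hat h\ge cV$.

If $q>2$, Lemma 2 with $\beta=1-2/q$ bounds the first limit inferior from below by $c\,(2Kc)^{-q/(q-2)}$, which has the required form. If $q=2$, we get $\liminf_k\hat h(x^k)^{1/k}\ge1-2Kc\ge1-c/\tau$. The bound $1-c/\tau$ holds trivially when $c\ge\tau$. Since $\tau/\epsilon$ is an absolute constant, the proof is complete. ∎

Open-loop rules such as $\gamma_k=2/(k+2)$ need not satisfy (A3). Lower bounds for them were asked for, in the scalar case, in [10, Section 4]. With two objectives they follow from Lemma 4 by a separate argument.

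**Theorem 4.** *Let $x^0$ lie off the axis. Suppose that the stepsizes $\gamma_k\in(0,1]$ satisfy $\beta_1\le(k+1)\gamma_k\le\beta_2$ for some constants $\beta_1,\beta_2>0$. On the problem of Theorem 2 we have $\liminf_kk^{q/(q-1)}\hat h(x^k)>0$. On the problem of Theorem 3 with $q>2$ we have $\liminf_kk^{q/(q-2)}\hat h(x^k)>0$.*

*Proof.* We work with $\mathrm P(q,\mu,c)$. Let $k$ be large and let $I:=\{\lfloor k/2\rfloor,\dots,k-1\}$. The product $\prod_{i\in I}(1-\gamma_i)$ is bounded away from zero, and $t_{i+1}\ge(1-\gamma_i)t_i+\gamma_i\phi_i^q/q$. Hence
$$\max_{i\in I}t_i\lesssim t_k,\qquad\frac1{|I|}\sum_{i\in I}\phi_i^q\lesssim t_k.\tag{14}$$

By Lemma 4(a), $R_i\le2S_i\phi_i^{q-1}\lesssim\phi_i$. So Lemma 4(c) gives both
$$R_{i+1}\gtrsim R_i\qquad\text{and}\qquad\frac{R_{i+1}}{R_i}\ge\frac{\sigma\gamma_i}{2S_i\phi_i^{q-2}}.$$
The first estimate implies $R_k/R_{\lfloor k/2\rfloor}\le e^{\mathcal O(k)}$. Multiplying the second over $I$ then yields
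$$\Big(\prod_{i\in I}S_i\phi_i^{q-2}\Big)^{1/|I|}\gtrsim\frac1k.$$

By (7), $S_i\le2n_i$ unless $\phi_i^{q-1}>1/4$, so $S_i\lesssim c+t_i+\phi_i^q$. Apply the arithmetic–geometric mean inequality separately to $(S_i)_{i\in I}$ and $(\phi_i^q)_{i\in I}$, and use (14). This gives
$$(c+t_k)\,t_k^{1-2/q}\gtrsim1/k .$$
Both claims now follow from $\hat h(x^k)\ge ct_k+\mu t_k^2/2$. ∎

Finally, we consider the iterates and the best gap
$$\theta^k_{best}:=\min\{|\theta(x^i)|:\lfloor k/2\rfloor\le i\le k\}.$$
In case (ii), Remark 3 of [6] gives the exponent $\frac{2q-1}{2(q-1)}$ for $\theta^k_{best}$ and the exponent $\frac q{4(q-1)}$ for $\|x^k-x^*\|$. In case (iii) with $q>2$, Remark 4 of [6] gives $\frac{q-1}{q-2}$ for $\theta^k_{best}$. Unlike the rates for $\hat h$, these can be improved.

**Theorem 5.** *Let $(x^k)$ be an infinite sequence generated by the M-FW algorithm with short steps, on any problem (1) satisfying (A1).*

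*(a) Under the assumptions of (ii), $\theta^k_{best}=\mathcal O(k^{-q/(q-1)})$ and $\|x^k-x^*\|=\mathcal O(k^{-q/(2(q-1))})$.*

*(b) Under the assumptions of (iii) with $q>2$, $\theta^k_{best}=\mathcal O(k^{-q/(q-2)})$.*

*These orders are attained from every starting point off the axis on the problems of Theorems 2 and 3, respectively.*

*Proof.* Write $h_i:=\hat h(x^i)>0$, $\theta_i:=|\theta(x^i)|$ and $\tilde\theta_i:=|\tilde\theta(x^i)|$. Lemmas 2 and 7 of [6] give
$$h_i-h_{i+1}\ge\tfrac12\bar\gamma_i\theta_i,\qquad\theta_i\ge\tfrac\alpha4\|d^i\|^q\,\tilde\theta_i.$$
Under (A2), the proof of [6, Theorem 8] also shows that $\tilde\theta_i^2\ge2\mu h_i$.

Since $\theta_i$ and $\tilde\theta_i$ are bounded, the second displayed inequality implies $\bar\gamma_i\gtrsim\theta_i^{1-2/q}\tilde\theta_i^{2/q}$. Set $\beta:=1/q$ in (a) and $\beta:=0$ in (b). Then $h_i-h_{i+1}\gtrsim\theta_i^{2-2/q}h_i^\beta$. By concavity,
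$$h_i^{1-\beta}-h_{i+1}^{1-\beta}\ge(1-\beta)h_i^{-\beta}(h_i-h_{i+1})\gtrsim\theta_i^{2-2/q}.$$
Summing from $\lfloor k/2\rfloor$ to $k$ gives $k\,(\theta^k_{best})^{2-2/q}\lesssim h_{\lfloor k/2\rfloor}^{1-\beta}$. Inserting the rates (ii) and (iii) proves both bounds on $\theta^k_{best}$.

For the iterates, let $i\le k$ attain $\theta^k_{best}$. If $u\in\mathcal X$ and $F(u)\le F(x^i)$ componentwise, then (A2) gives
$$\frac\mu2\|u-x^i\|^2\le-\max_j\langle\nabla F_j(x^i),u-x^i\rangle\le\theta_i.$$
This applies to both $u=x^k$ and $u=x^*$. Hence $\|x^k-x^*\|^2\le8\theta^k_{best}/\mu$.

The last assertion follows from Theorems 2 and 3 with $\epsilon=1$, because $\theta^k_{best}\ge\hat h(x^k)$. ∎

## 5 Illustrative examples

The following examples show the roles of the second objective, of (A3), and of the common minimizer.

**Example 1 (every weighted sum is solved in three steps).** In problem P, replace $F$ by the single objective $\lambda_1F_1+\lambda_2F_2$, with $\lambda$ fixed in the unit simplex. The formula for $p$ in Lemma 4 remains valid, with $g=z(1+\delta w)$. Now $\operatorname{Im}w=\lambda_1a_1'+\lambda_2a_2'$ is the derivative of a periodic function of $\xi$, so it vanishes at some $\xi_0$.

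Suppose that $x^0$ is off the axis and that $\operatorname{Im}w\ne0$ there. Then the segment from $z$ to $-\phi g/|g|$ misses the origin. The stepsize $\gamma=|g|/(|g|+\phi)$ gives
$$z^+=(1-\gamma)(z-g),\qquad R^+\le R/100.\tag{15}$$
On the way to this point, $\xi$ decreases by at least $20\log100-\pi>2\pi$. So some shorter step reaches a point with $\xi\equiv\xi_0\pmod{2\pi}$. There $g$ is a positive multiple of $z$, and a second step reaches the axis. From the axis, a unit step reaches $x^*$.

Thus every weighted sum can be minimized exactly in at most three Frank-Wolfe steps, from any starting point. Being finitely many, these steps satisfy (A3) for some $\epsilon$. On these problems, the lower bounds therefore come from the weights that the M-FW subproblem selects.

**Example 2 (some lower bound on the stepsizes is needed).** On $\mathrm P(2,\mu,0)$, start off the axis and take the stepsize in (15) at every iteration. It equals $N/(1+N)$, and $N\le3$. So $R_k\le100^{-k}R_0$ and $t_k\ge4^{-k}t_0$. It follows that
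$$\|p^k\|\le2\phi_k\le\frac{4R_k}{\mu t_k}=\mathcal O(25^{-k}).$$
A unit step at iteration $k$ therefore gives an error $\mathcal O(625^{-k})$.

Before that step, $t_{i+1}-t_i\le N_i\phi_i^2\le|g_i|$, and so $t_i\le t_0+2R_0$. Repeat the procedure in blocks of rapidly increasing length. The resulting run converges to $x^*$ and has $\hat h(x^k)\le2^{-k}$ for infinitely many $k$. Hence Theorem 2 fails if (A3) is dropped.

**Example 3 (conflicting objectives).** Let $\mathcal X$ be the unit ball of $\mathbb C\times\mathbb R^2$, with coordinates $(z,t,v)$. Let $\rho$ be a $C^2$ function on $\mathbb R$ with $\rho(v)=\sqrt{1-v^2}$ for $|v|\le1/2$. Put
$$G_j:=f_j(z)+\tfrac14(t+\rho(v))^2+K_1v^2,$$
where $K_1$ is so large that $G_1$ and $G_2$ are strongly convex on $\mathcal X$. Consider the four objectives $G_j\pm K_2v$, where $K_2>2\max_j\max_{\mathcal X}\|\nabla G_j\|$.

The subproblem in step 1 minimizes $\max_j\langle\nabla G_j(x),d\rangle+K_2|d_v|$, where $d_v$ is the last coordinate of $d$. Let $|v|\le1/2$. By concavity of $\sqrt{1-v^2}$, a point of $\mathcal X$ with last coordinate $\tilde v$ lies within distance $2|\tilde v-v|$ of the slice of $\mathcal X$ at level $v$. By the choice of $K_2$, every solution of the subproblem has $d_v=0$, so the run stays in its slice.

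On that slice the problem is $\mathrm P(2,1/2,0)$, up to additive constants, a translation, a scaling and a rotation of $z$. The rotation appears because $f_j(\rho z)=\rho^2f_j(e^{20\mathrm i\log\rho}z)$. The larger smoothness constant only changes $\epsilon$.

So the problem has a curve of Pareto points $(0,-\rho(v),v)$, $|v|\le1/2$. From every starting point with $z\ne0$ and $|v|\le1/2$, the short-step method converges to the Pareto point in its slice. By (ii) and Theorem 2, it does so with $\hat h(x^k)=\Theta(1/k^2)$.

## 6 Conclusion

With two objectives and three variables, each function-value rate of [6] is matched by every convergent run that starts off one line and keeps its stepsizes above a fixed fraction of the short step. The match includes the dependence on the parameters, in the ranges of Table 1. The sublinear rates of [6] for the best gap and for the iterates can be improved, exactly as far as Theorem 5 states.

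The bounds are asymptotic, and we have not optimized their constants. They concern the M-FW direction and not all projection-free methods; for $m=1$, faster linear-oracle methods are known [13]. Our objectives have Lipschitz gradients, as (A1) requires, but are not twice differentiable on the axis. We have not determined whether quadratic objectives can produce the same behavior.
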